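# Worst-Frame Noise Amplification of Differential ℓ₁-Minimization: A √(p/n) Lower Bound for All Normalized Designs and a Nearly Matching Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential $\ell_1$-minimization estimates a sequence in $\mathbb R^p$ with $S$-sparse increments by minimizing the sum of the $\ell_1$-norms of the increments, subject to a residual of at most $\epsilon$ in every frame. Ba, Babadi, Purdon and Brown proved a conditional stability bound for this program. We ask how small its worst-frame error can be made, uniformly in the length of the sequence, by choosing the measurement matrices.

Suppose that the matrices have $n$ rows per frame on average and obey the upper half of the restricted isometry property of order $S$. We show that there is always a sequence with $1$-sparse increments on which every minimizer errs by at least $c\,\epsilon\sqrt{p/n}\,\min\{1,\sqrt{S/\log p}\}$ in some frame, even if the measurements contain no noise. Conversely, for large $p$ and $S\,\mathrm{polylog}(p)\le n\le p$, we construct such matrices for which the error is at most $\epsilon\sqrt{p/n}\,\mathrm{polylog}(p)$ in every frame. The construction uses frames of unequal sizes and columns of unequal norms. The barrier belongs to the program: with suitable matrices having $O(S\log^2p)$ rows on average, another decoder has error $O(\epsilon\log^{3/2}p)$.

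## 1 Introduction

A central guarantee of compressive sensing (CS) is that $\ell_1$-minimization recovers an $S$-sparse vector in $\mathbb R^p$ from $O(S\log p)$ measurements, with an error proportional to the noise tolerance [2]. The constant of proportionality does not depend on the dimension.

Ba, Babadi, Purdon and Brown [1] extended this approach to sequences whose increments are sparse, although the frames themselves may be dense. They minimize the $\ell_1$-norms of the increments and prove exact recovery for nested measurement matrices. Their bound under noise [1, Theorem 3] is implicit, since earlier errors appear on its right-hand side, and they suggest that the errors nevertheless stay bounded over time.

Later guarantees depend on the horizon $K$ or on a stronger signal model. Kazemipour et al. [3] replace the increments by $x_k-\theta x_{k-1}$, and bound the average error with a factor $(1-\theta^K)/(1-\theta)$ that tends to $K$ as $\theta\to1$. Qiu et al. [4] treat the program studied here under a restricted isometry constant below $1/(4K)$, and obtain a noise term proportional to $K\epsilon$. Zhan and Vaswani [5] prove time-invariant bounds for other algorithms, assuming sparse frames with slowly changing supports.

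The closest lower bounds that we know concern particular measurement ensembles. Cai and Xu [6] show that one-dimensional total variation minimization needs a number of Gaussian measurements that grows like the square root of the dimension. Krahmer and Stöger [7] show that dimension factors in noise bounds for nuclear norm minimization reflect real ill-conditioning. They exhibit distant feasible points whose objective value is no larger than that of the true signal.

Here we optimize over the matrices, and we bound the error of the minimizers themselves. We consider the program of [1] with equal weights and a common tolerance $\epsilon$, and sequences of arbitrary length. For normalized matrices with $n\ge S\,\mathrm{polylog}(p)$ rows per frame on average, the best possible worst-frame error is $\epsilon\sqrt{p/n}$ up to powers of $\log p$. Thus no choice of matrices, whether nested, independent or specially designed, gives the program a dimension-free guarantee at a compressive sampling rate. On the other hand, a hierarchy of key frames removes all dependence on $K$ and nearly attains the lower bound.

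Section 2 sets up the problem, and Section 3 proves the two bounds. Section 4 compares the program with other decoders on two examples. Section 5 discusses what remains open.

## 2 Problem Formulation and Notation

Let $p\ge2$ and $1\le S\le p$. We write $\mathbf 1_l$ for the $l$-th coordinate vector and $\circ$ for the entrywise product. The vector $u_E$ is the restriction of $u$ to an index set $E$. Logarithms are natural, and $c,C,C_0,\dots$ are positive absolute constants. The restricted isometry constant $\delta_s(A)$ is the least $\delta$ such that $\big|\|Au\|_2^2-\|u\|_2^2\big|\le\delta\|u\|_2^2$ for all $s$-sparse $u$.

A *design* is a sequence of matrices $A_k\in\mathbb R^{n_k\times p}$, $k\ge1$. Its *rate* is $\limsup_K\frac1K\sum_{k\le K}n_k$. It is *normalized* if

$$\|A_ku\|_2^2\le2\|u\|_2^2\qquad\text{for all }k\text{ and all }S\text{-sparse }u.\tag{1}$$

Some such condition is needed, since scaling up the matrices scales down the noise. Condition (1) follows from the restricted isometry property (RIP) assumed in [1].

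The signal $(\bar x_k)_{k=0}^K$ starts at $\bar x_0=0$ and has $S$-sparse increments. We observe $y_k=A_k\bar x_k+e_k$ with $\|e_k\|_2\le\epsilon$. With $x_0=0$, program (P2) of [1] for equal sparsity levels and tolerances is

$$\min_{x_1,\dots,x_K}\ F(x):=\sum_{k=1}^K\|x_k-x_{k-1}\|_1\quad\text{s.t.}\quad\|y_k-A_kx_k\|_2\le\epsilon,\quad k=1,\dots,K.\tag{P2}$$

The *amplification* of a design is the supremum of $\max_k\|x_k^*-\bar x_k\|_2/\epsilon$ over all $K$, all $\epsilon>0$, all such signals and noise, and all minimizers $x^*$. Our question is how small the amplification of a normalized design of rate at most $n$ can be.

We use four published facts. An $N$-row matrix is called *Gaussian* if its entries are independent $\mathcal N(0,1/N)$ variables.

**(F1)** [8, Ch. 9] If $2s\le p$ and $N\ge C_0s\log(ep/s)$, a Gaussian $N\times p$ matrix has $\delta_{2s}\le1/3$ with probability at least $1-2e^{-cN}$. We take $C_0\ge1$.

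**(F2)** [9] Let $\delta_{2s}(G)\le1/3$, $\|y-Gu\|_2\le\eta$ and $|U|\le s$. Every $\hat u$ of least $\ell_1$-norm with $\|y-G\hat u\|_2\le\eta$ obeys $\|\hat u-u\|_2\le C_1(\eta+\|u_{U^c}\|_1/\sqrt s)$. Taking $y=0$ and $\eta=\|Gu\|_2$ gives

$$\|u\|_2\le C_1\big(\|Gu\|_2+\|u_{U^c}\|_1/\sqrt s\big)\qquad\text{for all }u.\tag{2}$$

**(F3)** [10], [8, Ch. 11] If $m\ge2N$, then with probability at least $1-e^{-cN}$ a Gaussian $N\times m$ matrix $G$ obeys

$$\|\theta\|_2\le C\sqrt{N/\log(em/N)}\;\|G^\top\theta\|_\infty\qquad\text{for all }\theta\in\mathbb R^N.$$

This is the dual form of the $\ell_1$-quotient property.

**(F4)** [11, Theorem 6.10] If $f$ is convex and $L$-Lipschitz on $\mathbb R^p$ and $\sigma$ is uniform on $\{\pm1\}^p$, then $\Pr\{f(\sigma)>\mathbb Ef(\sigma)+\tau L\}\le e^{-\tau^2/8}$ for $\tau>0$.

## 3 Theoretical Results

We begin with a lemma that finds one sign pattern to which many given matrices are insensitive. We use it to prove the lower bound, and then construct a design that nearly attains that bound.

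**Lemma 1** (A Common Sign Pattern). *Let $B_1,\dots,B_m$ be matrices obeying (1), and let $w_1,\dots,w_m\in\mathbb R^p$. There is $\sigma\in\{\pm1\}^p$ such that, for every $i$,*

$$\|B_i(\sigma\circ w_i)\|_2\le\Big(3+8\sqrt{\log(2m)/S}\Big)\|w_i\|_2 .$$

*Proof.* Fix $i$ and drop the index. Write $w=w'+w''$, where $w'$ keeps the $S$ entries of largest magnitude. By (1), $\|B(\sigma\circ w')\|_2\le\sqrt2\|w\|_2$ for every $\sigma$.

The function $f(\sigma)=\|B(\sigma\circ w'')\|_2$ is convex. The columns of $B$ have norm at most $\sqrt2$, so $\mathbb Ef\le\sqrt2\|w\|_2$. Splitting any $x$ into groups of $S$ entries in decreasing order of magnitude gives the standard bound

$$\|Bx\|_2\le\sqrt2\big(\|x\|_2+\|x\|_1/\sqrt S\big).$$

If $\|g\|_2=1$, then $x=g\circ w''$ has $\|x\|_2\le\|w''\|_\infty\le\|w\|_2/\sqrt S$ and $\|x\|_1\le\|w\|_2$. Hence $f$ is Lipschitz with constant $2\sqrt2\|w\|_2/\sqrt S$. Apply (F4) with $\tau^2=8\log(2m)$ and take a union bound over $i$. □

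**Theorem 2** (Lower Bound for Every Normalized Design). *Consider a normalized design with $n_k\le n$ for infinitely many $k$, and let $\epsilon>0$. There are a horizon $K$ and a signal $\bar x$ with $1$-sparse increments such that, for every noise sequence with $\|e_k\|_2\le\epsilon/2$, every minimizer $x^*$ of (P2) obeys*

$$\max_{k\le K}\|x_k^*-\bar x_k\|_2\ \ge\ \frac{\epsilon}{120}\sqrt{\frac pn}\,\min\Big\{1,\sqrt{\frac S{\log p}}\Big\}.\tag{3}$$

*If $n_k\le n$ for all $k\ge2$, one can take $K\le Cp^{3/2}$.*

*Proof.* The objective does not depend on when a monotone coordinate makes its moves. We interrupt a slow monotone drift with brief spikes. A competing sequence will reproduce the measurements of each spike, at no cost, by changing the timing of the drift. Put

$$\Gamma=20\max\{1,\sqrt{\log p/S}\},\qquad\beta=\frac{\epsilon}{2\Gamma}\sqrt{\frac pn},\qquad R=\lceil\sqrt p\,\rceil .$$

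Choose frames $t_1<\dots<t_R$, each with at most $n$ rows, such that $t_1\ge p+2$ and $t_{r+1}-t_r\ge2p+2$. Let $K=t_R+p+1$. If all frames after the first qualify, we can have $K=R(2p+2)+1\le Cp^{3/2}$.

**A small vector that imitates a spike:** Let $P_r$ be the orthogonal projection onto the row space of $A_{t_r}$. Its trace is at most $n$, so some index $j_r$ has $\|P_r\mathbf 1_{j_r}\|_2^2\le n/p$. This trace argument is the one used in [12] to rule out $\ell_2$ instance optimality. The vector $u^r=\beta P_r\mathbf 1_{j_r}$ obeys

$$A_{t_r}u^r=\beta A_{t_r}\mathbf 1_{j_r},\qquad\|u^r\|_2\le\frac{\epsilon}{2\Gamma}.\tag{4}$$

Let $v^r=\sigma\circ|u^r|$, where the sign vector $\sigma$ is the same for all $r$ and will be chosen below.

**The signal and its competitor:** For each $r$, write $t,j,u,v$ for $t_r,j_r,u^r,v^r$. We define the increments of $\bar x$ and of a competitor $x'$ on the interval $[t-p,\,t+p+1]$ as follows.

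| time | increment of $\bar x$ | increment of $x'$ | $x'-\bar x$ at this time |
|---|---|---|---|
| $t-p-1+l$, for $1\le l\le p$ | $v_l\mathbf 1_l$ | $0$ | $-v_{\{1,\dots,l\}}$ |
| $t$ | $\beta\mathbf 1_j$ | $v+u$ | $u-\beta\mathbf 1_j$ |
| $t+1$ | $-\beta\mathbf 1_j$ | $v-u$ | $v$ |
| $t+1+l$, for $1\le l\le p$ | $v_l\mathbf 1_l$ | $0$ | $v_{\{l+1,\dots,p\}}$ |

These $R$ intervals are disjoint, and all other increments are zero. The two sequences agree at the end of each interval. In particular $x'_K=\bar x_K$. Also $x'_1=\bar x_1=0$.

**The competitor is feasible:** At $k=t_r$ we have $A_k(x'_k-\bar x_k)=0$ by (4). The difference can be nonzero at no more than $m=2pR$ other times. At each of them it equals $\pm\sigma\circ w$, where $w$ is a restriction of some $|u^r|$ and does not depend on $\sigma$.

We have $\log(2m)\le\log(8p^{3/2})\le4.5\log p$, so the factor in Lemma 1 is at most $\Gamma$. The lemma and (4) give a $\sigma$ with $\|A_k(x'_k-\bar x_k)\|_2\le\epsilon/2$ for all $k$. Thus $x'$ is feasible whenever $\|e_k\|_2\le\epsilon/2$ for all $k$.

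**Every accurate sequence costs more:** Since $\sigma_l(v_l\pm u_l)\ge0$, every coordinate of $x'$ moves only in the direction $\sigma_l$. Therefore

$$F(x^*)\le F(x')=\langle\sigma,\bar x_K\rangle.\tag{5}$$

Let $\rho$ be the left-hand side of (3), and let $w_k^*=x_k^*-x_{k-1}^*$. For real $a$ we have $|a|=a+2a_-$, where $a_-=\max\{-a,0\}$. Dropping the first term of $F$, we obtain

$$F(x^*)\ge\langle\sigma,x_K^*-x_1^*\rangle+2\sum_{k=2}^K\sum_{l=1}^p(\sigma_lw^*_{k,l})_- .$$

The inner product is at least $\langle\sigma,\bar x_K\rangle-2\sqrt p\,\rho$. For each $r$, at one of the times $t_r$ and $t_r+1$, coordinate $j_r$ of $\bar x$ moves by $\beta$ against the direction $\sigma_{j_r}$. The corresponding term of the double sum is at least $\beta-2\rho$.

Comparison with (5) gives $R(\beta-2\rho)\le\sqrt p\,\rho\le R\rho$. Hence $\rho\ge\beta/3$, which is (3). □

We record three consequences. First, the proof discards the first term of $F$, so the theorem holds for any weight on that term. It therefore covers the usual setting of [1], in which $S_1$ exceeds $S_2=\dots=S_K=S$.

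Second, the noise need not be adversarial. It may be random, or absent, as long as the tolerance leaves a factor of two to spare.

Third, if $S\ge\log p$, an amplification of at most $M$ requires $n_k\ge cp/M^2$ for all but finitely many $k$. A dimension-free guarantee thus needs a constant fraction of full sampling.

We turn to the converse. At rate $n$ we can observe a frame fully about once in $p/n$ steps. Adding up bounds on the individual increments between such frames would give an error linear in $p/n$. The next theorem attains the square root.

**Theorem 3** (A Nearly Optimal Design). *There are absolute constants $C$ and $p_0$ with the following property. If $p\ge p_0$ and $S(\log p)^C\le n\le p$, there is a periodic normalized design of rate at most $n$ whose amplification is at most $(\log p)^C\sqrt{p/n}$.*

*Proof.* A coordinate of a minimizer can reverse direction only if its dual variable travels between $+1$ and $-1$. We choose the column norms so that frames with few rows can move only a few dual coordinates very far. All other coordinates are then monotone between consecutive frames with more rows, which limits the accumulation of error.

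**Scales:** Let $q_*\ge64$ be a large absolute constant. Put $s_0=\lfloor n/\log^2p\rfloor$ and $q_i=p/s_i$. As long as $q_i\ge q_*$, define

$$L_i=\lfloor\sqrt{q_i}\rfloor,\qquad s_{i+1}=L_is_i,\qquad N_i=\lceil C_0s_i\log(eq_i)\rceil .$$

Let $J$ be the first index with $q_J<q_*$. For large $p$ we have $J\ge1$. Since $\sqrt{q_i}\le q_{i+1}\le q_i^{2/3}$, we have $J=O(\log\log p)$, and the $N_i$ are nondecreasing. The integers $T_i=s_i/s_0$ satisfy $T_0=1$ and $T_{i+1}=L_iT_i$. Note also that

$$L_i\sqrt{s_i}\le\sqrt p.\tag{6}$$

Draw one $N_{J-1}\times p$ matrix with independent $\mathcal N(0,1)$ entries. For $i<J$, let $G_i$ consist of its first $N_i$ rows, divided by $\sqrt{N_i}$.

We have $N_i\le4C_0s_i\log q_i$, so $s_{i+1}/N_i\ge q_i^{1/4}$ if $q_*$ is large enough. It follows that $N_i/\log(es_{i+1}/N_i)\le16C_0s_i$. Apply (F1) to $G_i$, and (F3) to its first $s_{i+1}$ columns. For $C\ge4$ we have $N_i\ge s_0\ge\log p$, so the total failure probability is at most $3Jp^{-c}<1$. After enlarging the absolute constant $C_1\ge1$, we can therefore fix a draw such that, for all $i<J$ and all $\theta$,

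$$\delta_{2s_i}(G_i)\le\tfrac13,\qquad\|\theta\|_2\le C_1\sqrt{s_i}\,\max_{l\le s_{i+1}}|(G_i^\top\theta)_l| .\tag{7}$$

**The design:** Put $C_2=22C_1^2$ and $\Lambda=6C_1\sqrt{2+8C_2}$. Since $J=O(\log\log p)$, we can choose the exponent $C$ in the theorem so that

$$s_0\ge\Lambda^{2J+2}S.\tag{8}$$

Give coordinate $l$ the weight $\omega_l=\Lambda^{\#\{1\le i\le J\,:\,s_i<l\}}$. Then $1\le\omega_l\le\Lambda^J$, and

$$\omega_l\le\Lambda^i\ \text{ for }l\le s_{i+1},\qquad\omega_l\ge\Lambda^i\ \text{ for }l>s_i.\tag{9}$$

As in weighted sparse recovery [13], we measure an index set $E$ by $\mu(E)=\sum_{l\in E}\omega_l^2$.

Let $D=\mathrm{diag}(1/\omega_l)$. Put $H_i=G_iD$ for $i<J$, and $H_J=D$. The row spaces $W_i$ of the $H_i$ are nested. The *level* of frame $k$ is $\nu(k)=\max\{i\le J:T_i\mid k\}$, and we set

$$A_k=\frac1{\sqrt{J+1}}\begin{bmatrix}H_0\\ \vdots\\ H_{\nu(k)}\end{bmatrix}.$$

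The row space of $A_k$ is $W_{\nu(k)}$. The design has period $T_J$. It is normalized, by (7), because $S\le s_0$ and $\omega_l\ge1$. For large $p$ its rate is

$$\sum_{i<J}\frac{N_i}{T_i}+\frac p{T_J}\le(4C_0J\log p+q_*)s_0\le n .$$

**Bounded vectors in a row space:** Let $j<J$, and let $g=H_j^\top\theta$ satisfy $\|g\|_\infty\le2$. Since $(G_j^\top\theta)_l=\omega_lg_l$, relations (7) and (9) give

$$\|\theta\|_2\le2C_1\Lambda^j\sqrt{s_j}.\tag{10}$$

For $j<i\le J$, define $E_{ij}(g)=\{l>s_i:|g_l|>2^{j-i-1}\}$. We claim that

$$\mu(E_{ij}(g))\le C_2\,4^{i-j}\Lambda^{2j}s_j.\tag{11}$$

Take any $E'\subseteq E_{ij}(g)$ with $|E'|\le s_j$. By the RIP of $G_j$ and (10),

$$4^{j-i-1}\mu(E')\le\|(G_j^\top\theta)_{E'}\|_2^2\le\tfrac43\|\theta\|_2^2\le\tfrac{16}3C_1^2\Lambda^{2j}s_j .$$

So $E'$ obeys the bound in (11). But $\mu(E')\ge\Lambda^{2i}|E'|$ by (9), and hence $|E'|\le C_2(4/\Lambda^2)^{i-j}s_j<s_j$. Thus $E_{ij}(g)$ has no subset of size $s_j$. We may therefore take $E'=E_{ij}(g)$, which proves the claim.

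**Optimality conditions:** Fix $K$, a signal, the noise and a minimizer $x^*$. Let $d_k=x_k^*-\bar x_k$, with $d_0=0$, and let $\eta=2\epsilon\sqrt{J+1}$. Both $x^*$ and $\bar x$ are feasible, so

$$\|H_id_k\|_2\le\eta\qquad\text{whenever }0\le k\le K\text{ and }T_i\mid k.\tag{12}$$

The sequence $x^*$ also minimizes $F$ on the affine space $\{x:A_kx_k=A_kx_k^*\text{ for all }k\}$. Hence some subgradient of $F$ at $x^*$ is orthogonal to $\prod_k\ker A_k$. Explicitly, there are vectors $z_k$, with $z_k=0$ for all $k>K$, such that

$$\|z_k\|_\infty\le1,\qquad z_{k,l}\,w^*_{k,l}=|w^*_{k,l}|\ \ (k\le K),\qquad z_k-z_{k+1}\in W_{\nu(k)}\ \ (k\ge1).\tag{13}$$

Here $w_k^*=x_k^*-x_{k-1}^*$, as before.

**The error across one block:** A *level-$i$ block* is an integer interval $I=(t-T_i,t]\subseteq[1,K]$ with $T_i\mid t$. Write $\Delta_I=d_t-d_{t-T_i}$. We show that, for $i<J$,

$$\|\Delta_I\|_1\le4\langle z_t,\Delta_I\rangle+2\eta\Lambda^i\sqrt{s_i}.\tag{14}$$

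For $k\in I$ and $j\le i$, let $k^{(j)}=T_j\lceil k/T_j\rceil$, so that $k^{(0)}=k$ and $k^{(i)}=t$. Then

$$z_k-z_t=\sum_{j<i}g_k^j,\qquad g_k^j=z_{k^{(j)}}-z_{k^{(j+1)}}.$$

No integer in $[k^{(j)},k^{(j+1)})$ is a multiple of $T_{j+1}$. By (13), $g_k^j\in W_j$ and $\|g_k^j\|_\infty\le2$. The vector $g_k^j$ depends on $k$ only through $k^{(j)}$, so it takes at most $T_i/T_j=s_i/s_j$ values as $k$ runs over $I$.

Let $E$ be the union of

- the set $\{1,\dots,s_i\}$, if $i\ge1$;
- the supports of $\bar x_k-\bar x_{k-1}$, for $k\in I$;
- the sets $E_{ij}(g_k^j)$, for $j<i$ and $k\in I$.

By (8), (9) and (11),

$$\mu(E)\le\Lambda^{2i-2}s_i+T_iS\Lambda^{2J}+C_2\Lambda^{2i}s_i\sum_{j<i}\Big(\frac4{\Lambda^2}\Big)^{i-j}\le\frac{2+8C_2}{\Lambda^2}\,\Lambda^{2i}s_i=\frac{\Lambda^{2i}s_i}{36C_1^2}.$$

Apply (2) to $G_i$ and $D\Delta_I$, with $U=\{1,\dots,s_i\}$. Together with (9) and (12), this gives

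$$\|D\Delta_I\|_2\le C_1\Big(2\eta+\frac{\|\Delta_I\|_1}{\Lambda^i\sqrt{s_i}}\Big).$$

By the Cauchy–Schwarz inequality,

$$\|(\Delta_I)_E\|_1\le\mu(E)^{1/2}\|D\Delta_I\|_2\le\tfrac16\|\Delta_I\|_1+\tfrac13\eta\Lambda^i\sqrt{s_i}.\tag{15}$$

Now let $l\notin E$ and $k\in I$. Then $|z_{k,l}-z_{t,l}|\le\sum_{j<i}2^{j-i-1}<\frac12$, so (13) gives $z_{t,l}w^*_{k,l}\ge\frac12|w^*_{k,l}|$. Coordinate $l$ of the signal does not move during $I$, so $\Delta_{I,l}=\sum_{k\in I}w^*_{k,l}$. It follows that $z_{t,l}\Delta_{I,l}\ge\frac12|\Delta_{I,l}|$. On $E$ we use only $|z_{t,l}|\le1$. Altogether,

$$\langle z_t,\Delta_I\rangle\ge\tfrac12\|\Delta_I\|_1-\tfrac32\|(\Delta_I)_E\|_1 .$$

Substituting (15) proves (14).

**Passing between levels:** Put $X=\Lambda^J\sqrt p\,\eta$. By (12) for $H_J=D$, we have $\|d_k\|_1\le X$ whenever $T_J\mid k$. Set $V_J=2X$.

For $i<J$, consider an interval $(a,b]$ with $T_{i+1}\mid a$, $0\le a\le K$ and $b=a+T_{i+1}$. We allow $b>K$. Let $V_i$ be the maximum, over these intervals, of the sum of $\|\Delta_I\|_1$ over the level-$i$ blocks $I\subseteq(a,b]$. For every $i\le J$, each level-$i$ block then has $\|\Delta_I\|_1\le V_i$.

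Fix $i<J$, such an interval, and a level-$i$ block $I$ in it with right endpoint $t$. No integer in $[t,b)$ is a multiple of $T_{i+1}$. Hence $z_t-z_b=H_i^\top\theta$ for some $\theta$, and $\|z_t-z_b\|_\infty\le2$. By (10) and (12),

$$\langle z_t-z_b,\Delta_I\rangle=\langle\theta,H_i\Delta_I\rangle\le4C_1\eta\Lambda^i\sqrt{s_i}.$$

Inserting this in (14) gives

$$\|\Delta_I\|_1\le4\langle z_b,\Delta_I\rangle+18C_1\eta\Lambda^i\sqrt{s_i}.$$

Sum over the at most $L_i$ blocks in the interval. If $b\le K$, the inner products add up to $\langle z_b,d_b-d_a\rangle\le V_{i+1}$. If $b>K$, they vanish, because $z_b=0$. Using (6), we obtain

$$V_i\le4V_{i+1}+18C_1X,\qquad\text{and hence}\qquad V_i\le8C_14^{J-i}X .$$

**Conclusion:** For $k\le K$, let $k_i=T_i\lfloor k/T_i\rfloor$, so that $k_0=k$. Each interval $(k_{i+1},k_i]$ is a union of level-$i$ blocks inside $(k_{i+1},k_{i+1}+T_{i+1}]$. Therefore

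$$\|d_k\|_1\le\|d_{k_J}\|_1+\sum_{i<J}V_i\le12C_14^JX .$$

Every frame includes $H_0$. Applying (2) to $G_0$ and $Dd_k$, and using (12), we get

$$\|d_k\|_2\le\Lambda^J\|Dd_k\|_2\le C_1\Lambda^J\Big(\eta+\frac{\|d_k\|_1}{\sqrt{s_0}}\Big)\le13C_1^2(4\Lambda^2)^J\,\eta\sqrt{\frac p{s_0}} .$$

Finally, $J=O(\log\log p)$, $\eta=2\epsilon\sqrt{J+1}$ and $s_0\ge n/(2\log^2p)$. The right-hand side is thus at most $(\log p)^C\epsilon\sqrt{p/n}$ for a large enough absolute constant $C$. □

For an integer $n$, a design of rate at most $n$ has infinitely many frames with at most $n$ rows. The two theorems therefore answer the question of Section 2.

**Corollary 4** (Optimal Amplification). *Let $p\ge p_0$, and let $n$ be an integer with $S(\log p)^C\le n\le p$. The infimum $M^*$ of the amplification of (P2), over normalized designs of rate at most $n$, obeys*

$$\frac1{120\sqrt{\log p}}\sqrt{\frac pn}\ \le\ M^*\ \le\ (\log p)^C\sqrt{\frac pn}.$$

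## 4 Examples

We give two elementary examples that separate the limits of the program from the limits of the data.

### 4.1 A fixed measurement matrix

The exact recovery theorem of [1] takes $A_k=A$ for all $k\ge2$, where $A$ has fewer than $p$ rows. For this design, no decoder has an error bounded uniformly in $K$.

Choose $u\in\ker A$ with $\|u\|_1=\epsilon/\sqrt2$. Starting at $k=2$, add the entries of $u$ to the signal one at a time, cyclically. Each $\bar x_k$ is a multiple of $u$ plus a restriction of $u$, so (1) gives $\|A\bar x_k\|_2\le\sqrt2\|u\|_1=\epsilon$. The data $y=0$ are then consistent with both $\bar x$ and $-\bar x$, while $\|\bar x_k\|_2$ grows linearly in $k$.

This does not contradict the inequality in [1, Theorem 3], which concerns the errors of the increments. It shows that the inequality does not prevent those errors from accumulating.

### 4.2 Dyadic key frames

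The obstruction above can be removed by changing the design. The obstruction in Theorem 2 remains even when the data determine every frame accurately. To show this, we borrow the dyadic summation scheme used for private counting in [14].

**Proposition 5** (Separation from Another Decoder). *There is a design of rate at most $CS\log^2p$, with $\delta_{4S}(A_k)\le1/3$ for all $k$, that has the following two properties.*

1. *A causal decoder, solving at most one static $\ell_1$ program per frame, has error at most $C\epsilon\log^{3/2}p$ in every frame, for all signals with $S$-sparse increments and all noise with $\|e_k\|_2\le\epsilon$.*
2. *The amplification of (P2) is at least $c\sqrt{p/S}/\log p$.*

*Proof.* Let $J\ge0$ be the least integer with $2^{J+2}S\ge p$. For $i<J$, use (F1) to choose $G_i$ with at most $C2^iS\log p$ rows and $\delta_{2^{i+2}S}(G_i)\le1/3$. Let $G_J$ be the identity. Put $\nu(k)=\max\{i\le J:2^i\mid k\}$. Form $A_k$ by stacking $G_0,\dots,G_{\nu(k)}$ and dividing by $\sqrt{\nu(k)+1}$.

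Then $\|A_ku\|_2^2$ is an average of terms $\|G_iu\|_2^2$, which gives the bound on $\delta_{4S}$. Each $G_i$ contributes at most $CS\log p$ to the rate.

For $i\le\nu(k)$, the data $y_k$ determine $G_i\bar x_k$ to within $\epsilon\sqrt{J+1}$. If $\nu(k)=J$, the decoder reads off the frame. Otherwise, let $i=\nu(k)$ and $k'=k-2^i$. Either $k'=0$ or $\nu(k')>i$, so $G_i(\bar x_k-\bar x_{k'})$ is known to within $2\epsilon\sqrt{J+1}$. The vector $\bar x_k-\bar x_{k'}$ is $2^iS$-sparse, and (F2) recovers it to within $2C_1\epsilon\sqrt{J+1}$. The decoder adds this estimate to its estimate of $\bar x_{k'}$. Each frame is thereby a sum of at most $J+1$ estimates, which proves the first property.

Every odd frame has at most $CS\log p$ rows, so Theorem 2 gives the second. □

This design satisfies the hypothesis $\delta_{3S}+3\delta_{4S}<2$ of [1, Theorem 3]. For $S=\mathrm{polylog}(p)$, it gives (P2) an amplification of at least $p^{1/2-o(1)}$, while a decoder using the same data has polylogarithmic amplification.

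## 5 Discussion

For differential $\ell_1$-minimization with equal weights and a common tolerance, we determined the optimal worst-frame amplification up to logarithmic factors. Among normalized designs with $n$ measurements per frame on average, where $S\,\mathrm{polylog}(p)\le n\le p$, it is $\sqrt{p/n}$. The loss arises because the objective is indifferent to the timing of monotone changes. The program can use that freedom to replace a large sparse event by a small dense one.

Several questions remain. The lower bound applies to designs with at most $n$ rows in every frame and to designs with the two-sided RIP. Our construction uses fully observed key frames and unequal column norms, and we do not know whether the bound can be attained in either of those smaller classes. The lower bound also concerns the worst frame of a long sequence. It does not determine the optimal time-averaged error, and it does not cover general time-varying weights or a squared-loss penalty in place of the constraints.
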